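# Adaptive Minimum Cost Seed Selection under Independent Cascade: Near-Optimal Cost in Logarithmically Many Expected Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In adaptive minimum cost seed selection (AMCSS), an advertiser buys seeds round by round until $\eta$ users are active. The recent MERIT framework guarantees a ratio of more than $3.16\ln\eta$, plus an additive term, against a benchmark tied to its own batches.

For the independent cascade model with arbitrary positive costs, we give a polynomial-time randomized policy, `BRIEF`, that chooses its own batch sizes. Its expected cost is at most $(1+\epsilon)\ln\eta+O(1/\epsilon)$ times that of the best fully sequential policy. For fixed $\epsilon$, it uses $O(\ln\eta)$ rounds in expectation, whatever the size of the network. The leading constant 1 is optimal unless NP = RP.

A second stopping rule gives ratio $O(h\eta^{9/h})$ in $O(h)$ expected rounds. Together with a lower bound, this shows that ratio $\alpha$ takes $\Theta(\ln\eta/\ln\alpha)$ expected rounds in the worst case, for fixed $\delta>0$, large $\eta$ and $(\ln\eta)^{1+\delta}\le\alpha\le\eta$.

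## 1 INTRODUCTION

A campaign that must reach $\eta$ users can save money by watching one cascade before paying for the next seed. However, each observation means waiting for a diffusion to end, and a sequential policy may wait $\eta$ times. ASTI [13] and MERIT [1] therefore buy $b$ seeds per round. Their guarantees weaken as $b$ grows, and they may still use $\eta/b$ rounds.

We show that the asymptotically optimal ratio needs exponentially fewer rounds than sequential seeding. The obstacle is correlation. A greedy batch leaves each node with little residual influence *on average*, but a sequential policy can seek out the nodes whose influence happens to survive. Eliminating all such nodes by repeated seeding takes a number of rounds that depends on the network size [6, 8]. We instead prove two inequalities that limit how well the residual graph predicts a fresh cascade. They turn a single greedy batch into a bound on every sequential policy.

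Our contributions, all for the independent cascade (IC) model, are as follows.

- We obtain ratio $(1+\epsilon)\ln\eta+O(1/\epsilon)$ against the sequential optimum in $O(\epsilon^{-3}\ln\eta+\epsilon^{-4})$ expected rounds (Theorem 3.1).
- For every integer $h\ge1$, we obtain ratio $O(h\eta^{9/h})$ in $O(h)$ expected rounds (Theorem 3.2).
- We construct instances with two cost levels on which ratio $\alpha$ requires $\Omega(\ln\eta/\ln(\alpha\ln\eta))$ expected rounds (Theorem 3.3).

The improvement is asymptotic, and the hidden constants are large. We make no claim about the linear threshold model, which [1] also considers.

## 2 PRELIMINARIES

The network is a directed graph $G=(V,E)$ with $n$ nodes, edge probabilities $p(u,v)$ and costs $c(v)\in(0,1]$. We set $p=0$ on non-edges and write $c_{\min}$ for the smallest cost. Deleting a node set $U$ gives the graph $G-U$.

### 2.1 The Influence Diffusion Model

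A *realization* makes each edge $e$ live with probability $p(e)$ and blocked otherwise, independently. The *cascade* of $S$ is the set of nodes reachable from $S$ along live edges, including $S$. A multi-root reverse reachable set (*mRR-set*) [13] is the set of nodes that reach a random root set $Y$.

### 2.2 Problem Definition

One hidden realization is drawn. In round $i$, a policy seeds a batch $S_i$ and then observes all active nodes and the states of their outgoing edges. Before round $i$, the inactive nodes $V_i$ induce the residual graph $G_i$, and the shortfall is $\eta_i=\max\{0,\eta-|V\setminus V_i|\}$.

**Definition 2.1 (AMCSS).** Given an integer $2\le\eta\le n$, find a policy of minimum expected cost that activates at least $\eta$ nodes in every realization.

Fix an optimal policy $\pi^*$, which we may assume seeds one node at a time. Let $C$ be its random cost and $\mathrm{OPT}=\mathbb E[C]$. The *ratio* of a policy is its expected cost divided by OPT.

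**Observation 2.2.** Let $U$ be a random set that no live edge leaves. Suppose that some information $\mathcal G$ determines $U$ and the states of the edges with tail in $U$. Suppose also that, given $\mathcal G$, all other edges keep their original independent distribution. Then, given $\mathcal G$, any policy on $G$ acts outside $U$ as a randomized policy on $G-U$ of no greater cost.

Indeed, a seed in $U$, or a path entering $U$, activates nothing further outside $U$. A policy on $G-U$ can therefore simulate the missing edges internally. In particular, the observation applies when $U$ is the active set and $\mathcal G$ is the history.

### 2.3 Existing Solutions

Write $\rho_b=1-(1-1/b)^b$. Theorem 3.1 of [1] bounds the cost of MERIT by
$$\frac{2\ln\eta}{(1-\epsilon)(1-1/e)\rho_b}\,\mathbb E[c(\pi^o)]+b+1.$$
Here $\pi^o$ is optimal subject to MERIT's spending per round, so $\mathbb E[c(\pi^o)]\ge\mathrm{OPT}$.

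The strongest earlier bounds against OPT that we know come from adaptive submodular cover.

| Policy | Expected cost | Rounds |
|---|---|---|
| Greedy, unit costs [8] | $(\mathrm{OPT}+1)\ln(n\eta)+1$ | up to $\eta$ |
| Semi-adaptive, unit costs [8] | $O(\ln(n\eta))\,\mathrm{OPT}$ | $O(\ln n\,\ln(n\eta))$ |
| Greedy [3] | $4(1+\ln\eta)\,\mathrm{OPT}$ | up to $\eta$ |
| Theorem 3.1, fixed $\epsilon$ | $((1+\epsilon)\ln\eta+O(1))\,\mathrm{OPT}$ | $O(\ln\eta)$ expected |

## 3 THE BRIEF FRAMEWORK

`BRIEF` grows each batch greedily until a stopping rule fires. It has two modes.

- **Mode A** takes $\epsilon\in(0,1]$ and sets $\theta=\epsilon/12$.
- **Mode B** takes an integer $h\ge1$ and sets $\theta=1/2$ and $L=\lceil\eta^{1/h}\rceil\ge2$.

In both modes, $\kappa=\theta^4/800$ and $\xi=\theta\kappa/(3n)$.

**Algorithm 1: `BRIEF`.** While $\eta_i>0$:

1. Compute estimates $\hat\sigma$ and, in Mode B, $\hat q$ on $G_i$ (Section 3.1). Put $F(S)=\hat\sigma(S)+2\xi|S|$.
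2. Starting from $S=\emptyset$, repeatedly add the node $v\in V_i\setminus S$ maximizing $(F(S\cup\{v\})-F(S))/c(v)$.
3. Stop as soon as $F(S)\ge\kappa$ in Mode A, or $\hat q(S)\ge1/2$ in Mode B, or $S=V_i$.
4. Seed $S_i=S$ and observe its cascade.

Every round activates a new node, so the target is always reached.

**Theorem 3.1.** *Under the IC model, Mode A runs in time polynomial in the input size and $1/\epsilon$. It uses $O(\epsilon^{-3}\ln\eta+\epsilon^{-4})$ rounds in expectation, and*
$$\mathbb E[c(\texttt{BRIEF})]\le\big((1+\epsilon)\ln\eta+O(1/\epsilon)\big)\,\mathrm{OPT}.$$

For $\eta\ge3$, the choice $\epsilon=(\ln\eta)^{-1/2}$ gives ratio $\ln\eta+O(\sqrt{\ln\eta})$ in $O(\ln^{5/2}\eta)$ expected rounds. If at most $b$ seeds are allowed per round, splitting each batch preserves the cost bound and adds at most one round per $b$ seeds.

The leading constant is optimal unless NP = RP. To see this, take a set cover instance with $N$ elements and make $W$ copies of each element. Join each set to the copies of its elements by edges of probability 1, use unit costs, and let $\eta=WN$. Any $k$ feasible seeds cover all but $k/W$ elements, and so yield a cover of size at most $(1+1/W)k$. For a large constant $W$, ratio $(1-\delta)\ln\eta$ would thus beat the set cover threshold of [7].

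**Theorem 3.2.** *Under the IC model, Mode B runs in polynomial time, has ratio $O(h\eta^{9/h})$, and uses $O(h)$ rounds in expectation.*

**Theorem 3.3.** *For all $\alpha\ge1$ and $\eta\ge20$, there is an IC instance with $n\le2\eta$ on which every policy of ratio at most $\alpha$ uses $\Omega(\ln\eta/\ln(\alpha\ln\eta))$ rounds in expectation. This holds regardless of running time.*

**Corollary 3.4.** *Fix $\delta>0$. For large $\eta$ and $(\ln\eta)^{1+\delta}\le\alpha\le\eta$, the worst-case expected number of rounds needed for ratio $\alpha$ under IC is $\Theta_\delta(\ln\eta/\ln\alpha)$.*

*Proof.* Theorem 3.3 gives the lower bound. For the upper bound, take $h=\lceil18(1+1/\delta)\ln\eta/\ln\alpha\rceil$ in Theorem 3.2. Then $h=O_\delta(\alpha^{1/(1+\delta)})$ and $\eta^{9/h}\le\alpha^{\delta/(2+2\delta)}$, so the ratio is $o(\alpha)$. ∎

The three theorems are proved in Section 7.

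### 3.1 mRR-set Generation

In round $i$, the root set $Y$ contains each node of $V_i$ independently with probability $\theta/\eta_i$. A set of $a$ nodes meets $Y$ with probability
$$f_i(a)=1-(1-\theta/\eta_i)^a.$$
For small $\theta$, this function is nearly linear on $[0,\eta_i]$, which removes the factor $1-1/e$ of [1, 13]. With $A$ the cascade of $S$ in $G_i$, define
$$\sigma(S)=\Pr[A\cap Y\ne\emptyset],\qquad q(S)=\Pr[\eta_i-|A|\le\eta_i/L].$$

Draw $\lceil\xi^{-2}\ln(2^{n+2}n^2/c_{\min})\rceil$ fresh pairs of a realization and a root set, and let $\hat\sigma,\hat q$ be the empirical frequencies. Thus $\hat\sigma(S)$ is the fraction of mRR-sets that $S$ meets. Each evaluation takes polynomial time.

By Hoeffding's inequality and a union bound, all estimates for all $S$ are within $\xi$, except with probability $c_{\min}/n^2$. For the analysis, replace the estimates by exact values whenever this fails. The run changes with probability at most $c_{\min}/n$, and both its cost and its length are at most $n$. So the expected cost changes by at most $c_{\min}\le\mathrm{OPT}$, and the expected number of rounds by at most 1. From now on, all estimates are within $\xi$.

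### 3.2 Seed Selection

Call $S$ *$\mu$-saturated* if $\sigma(S\cup\{v\})-\sigma(S)\le\mu c(v)$ for every node $v$. Let $S_i^-$ be $S_i$ without its last node, and let $\mu_i>0$ be the ratio at which that node was chosen.

**Lemma 3.5.** *The set $S_i^-$ is $\mu_i$-saturated, and $\mu_ic(S_i)\le F(S_i)$. Also, $\sigma(S)\le F(S)\le\sigma(S)+\theta\kappa$ for all $S$.*

*Proof.* The term $2\xi|S|$ makes each marginal of $F$ at least the corresponding marginal of $\sigma$. This gives saturation and $F\ge\sigma$. Since $F$ is submodular, the chosen ratios do not increase, which gives the cost bound. Finally, $F\le\sigma+3n\xi$. ∎

We have $\sigma(V_i)\ge1-e^{-\theta}\ge\kappa$ and $q(V_i)=1$. Hence every batch satisfies the stopping condition of its mode.

## 4 RELATED WORK

**Adaptive Seed Minimization.** Golovin and Krause [11] introduced adaptive submodular cover. Tang et al. [13] introduced mRR-sets, and MERIT [1] uses them with heterogeneous costs on GPUs. We borrow the device of truncating the optimal policy at a cost threshold from Al-Thani et al. [3] and the work they build on.

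**Covering in Few Rounds.** For independent items and goal value $Q$, Agarwal et al. [2] and Ghuge et al. [9] show that $h$ rounds cost a factor of roughly $Q^{1/h}$. Their results for independent items do not apply to cascades, which share edges. The correlated bound of [9] depends on the number of scenarios, which can be exponential here. Our lower bound adapts their idea of information revealed one level at a time.

**Adaptivity and Percolation.** De Azevedo and Hennebelle [6] bound an adaptive policy by repeatedly deleting cascades until no influential node remains. They obtain an $O(\ln n/\ln\ln n)$ adaptivity gap for influence maximization. Lemma 7.3 uses this depletion idea, with many fictitious cascades deleted at each step. Fictitious samples appear in stochastic probing [5, 12], and conditionally independent copies appear in Gladkov's percolation inequalities [10].

## 5 CONCLUSION

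Under IC, a logarithmic expected number of rounds suffices to come within $1+\epsilon$ of the best leading constant for AMCSS. For ratios between $(\ln\eta)^{1+\delta}$ and $\eta$, the number of rounds is determined up to a constant factor. For ratio $\Theta(\ln\eta)$, a factor of $\ln\ln\eta$ remains between our upper and lower bounds on rounds.

## REFERENCES

[1] Efficient GPU-Accelerated Reverse Sampling for Adaptive Minimum Cost Seed Selection. Manuscript. Artifacts at github.com/gongyguo/MERIT.

[2] A. Agarwal, S. Assadi, S. Khanna. Stochastic Submodular Cover with Limited Adaptivity. arXiv:1810.13351.

[3] H. Al-Thani, Y. Cui, V. Nagarajan. Minimum Cost Adaptive Submodular Cover. arXiv:2208.08351.

[4] J. van den Berg, O. Häggström, J. Kahn. Some Conditional Correlation Inequalities for Percolation and Related Processes. *Random Structures & Algorithms* 29, 2006. arXiv:math/0408176.

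[5] D. Bradac, S. Singla, G. Zuzic. (Near) Optimal Adaptivity Gaps for Stochastic Multi-Value Probing. APPROX/RANDOM 2019.

[6] G. de Azevedo, U. Hennebelle. Adaptivity Gaps for Influence Maximization: Percolation and Depletion. arXiv:2611.39973.

[7] I. Dinur, D. Steurer. Analytical Approach to Parallel Repetition. STOC 2014.

[8] H. Esfandiari, A. Karbasi, V. Mirrokni. Adaptivity in Adaptive Submodularity. COLT 2021.

[9] R. Ghuge, A. Gupta, V. Nagarajan. The Power of Adaptivity for Stochastic Submodular Cover. arXiv:2106.16115.

[10] N. Gladkov. Percolation Inequalities and Decision Trees. Preprint, 2024.

[11] D. Golovin, A. Krause. Adaptive Submodularity: Theory and Applications in Active Learning and Stochastic Optimization. arXiv:1003.3967.

[12] A. Gupta, V. Nagarajan, S. Singla. Adaptivity Gaps for Stochastic Probing: Submodular and XOS Functions. SODA 2017.

[13] J. Tang, K. Huang, X. Xiao, L. V. S. Lakshmanan, X. Tang, A. Sun, A. Lim. Efficient Approximation Algorithms for Adaptive Seed Minimization. SIGMOD 2019.

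## 6 NOTATIONS

| Notation | Description |
|---|---|
| $\mathcal H_i$ | all observations and samples of `BRIEF` when $S_i$ is chosen |
| $\pi_K$ | $\pi^*$, stopped before its cost would exceed $K$ |
| $Y^U$ | $Y$ if $Y\cap U=\emptyset$, and $\emptyset$ otherwise |
| $\sigma_U(S)$ | probability that $S$ reaches $Y^U$ in $G-U$; $\sigma=\sigma_\emptyset$ |
| $\Psi_\mu(U)$ | supremum of $\Pr[\pi\text{ activates a node of }Y^U]-\mu\,\mathbb E[c(\pi)]$ |

The supremum ranges over policies $\pi$ on $G-U$ that do not see $Y$ and may stop at any time.

## 7 MISSING PROOFS

### 7.1 Correlation Inequalities

Sections 7.1–7.3 concern any IC network $G$ and any random root set $Y$ independent of the realizations. The results therefore also apply to $G-U$ with root set $Y^U$.

**Lemma 7.1** ([4, Theorem 3.2], with a super-source for $S$). *Condition the cascade $A$ of $S$ on avoiding a fixed node set. Then any two increasing functions of $A$ have nonnegative covariance.*

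Fix $S$, and let $U$ be the union of $k\ge1$ independent cascades $A_1,\dots,A_k$ of $S$. Draw one more realization $\omega$. Let $R$ be the set of nodes that reach $Y^U$ in $G-U$ under $\omega$, and define
$$Z=\Pr[\,S\text{ reaches }Y^U\text{ in }G\text{ under }\omega\mid A_1,\dots,A_k,Y,R\,].$$

**Lemma 7.2.** *(a) $\mathbb E[Z^2]\le3\sigma(S)/k$. (b) If $k=1$ and $0<\delta<1$, then $\Pr[Z\ge1-\delta]\le\delta^{1/8}$.*

**Lemma 7.3.** *Let $S$ be $\mu$-saturated, with $\mu>0$.*

*(a) For $\gamma\in(0,1]$, we have $\Psi_{(1+\gamma)\mu}(\emptyset)\le800\gamma^{-2}\sigma(S)$.*

*(b) If $U$ is one cascade of $S$ and $T>2$, then $\mathbb E[\Psi_{2T\mu}(U)]\le1600(2/T)^{1/8}$.*

### 7.2 Proof of Lemma 7.2

It suffices to treat a fixed $Y$ and then average. If $Y$ is empty or meets $S$, then $Z=0$, so assume otherwise. Let $u$ be the probability that $S$ reaches $Y$.

**A change of measure.** For a set $R\supseteq Y$ disjoint from $S$, define:

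- $r_R$, the probability that every node of $R$ reaches $Y$ within $R$;
- $\nu_R$, the law of the cascade of $S$ in $G-R$;
- $d(z)=\prod_{v\in R}(1-p(z,v))$ for $z\notin R$, and $d(X)=\prod_{z\in X}d(z)$.

A cascade in $G$ equals a given set $A$ disjoint from $R$ with probability $\nu_R(A)d(A)$. So an outcome $(A_1,\dots,A_k,R)$ with $Y\cap U=\emptyset$ has probability
$$r_R\,d(V\setminus(R\cup U))\prod_j\nu_R(A_j)d(A_j)=r_R\,d(V\setminus R)\,W_k\prod_j\nu_R(A_j).\tag{1}$$
Here $W_k=\prod_zd(z)^{(n_z-1)^+}$, where $n_z$ counts the sets among $A_1,\dots,A_k$ that contain $z$, and $0^0=1$.

Let $\hat{\mathbb E}$ denote integration against the following measure. The set $R$ has weight $r_Rd(V\setminus R)$, and given $R$, the sets $A_1,A_2,\dots$ are independent with law $\nu_R$. This weight is the probability that $R$ is exactly the set of nodes reaching $Y$ in $G$. Hence the total mass is $1-u$. Summing (1) gives
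$$\hat{\mathbb E}[W_k]=(1-u)^k\qquad(k\ge1).\tag{2}$$

Given the outcome in (1), all edges from $V\setminus(R\cup U)$ into $R$ are blocked in $\omega$. The other edges with tail outside $R$ are unconditioned. Thus $S$ reaches $Y$ exactly when its cascade $B$ in $G-R$ has a live edge from $B\cap U$ into $R$. Therefore
$$1-Z=\mathbb E_{B\sim\nu_R}[d(B\cap U)].\tag{3}$$

**Part (a).** Put $D_j=d(A_{k+j}\cap U)$ for $j=1,2$. By (1) and (3),
$$\mathbb E[Z^2]=\hat{\mathbb E}[W_k(1-D_1)(1-D_2)].$$

For each pair $P\subseteq\{1,\dots,k+2\}$, let $Q_P$ be the product of $d(z)$ over the nodes lying in exactly the two sets indexed by $P$. Then $W_{k+2}=W'\prod_PQ_P$, where $W'\le1$ collects the factors of nodes lying in at least three sets. Define
$$X_P=W'(1-Q_P)\prod_{P'\ne P}Q_{P'}.$$
We have $W_kD_1=W_{k+1}$ and $W_kD_1D_2=W_{k+2}+X_{\{k+1,k+2\}}$. Expanding and using (2),
$$\mathbb E[Z^2]=u^2(1-u)^k+\hat{\mathbb E}[X_{\{k+1,k+2\}}].$$

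Among independent events with probabilities $1-Q_P$, exactly one occurs with probability at most $1-\prod_PQ_P$. Hence $\sum_PX_P\le1-W_{k+2}$. The $X_P$ have equal integrals by symmetry, so
$$\binom{k+2}{2}\hat{\mathbb E}[X_P]\le(1-u)-(1-u)^{k+2}\le(k+1)u.$$
Since $u(1-u)^k\le1/k$, we obtain $\mathbb E[Z^2]\le u/k+2u/(k+2)\le3u/k$.

**Part (b).** We prove that
$$\mathbb E\big[(1-Z)^{-1/8}\,\mathbf 1\{Y\cap U=\emptyset\}\big]\le1.\tag{4}$$
Markov's inequality then gives the claim, because $Z=0$ when $Y$ meets $U$.

Explore a realization backward from $Y$. The state is a pair $(R,D)$, initially $(Y,\emptyset)$. Each step tests an untested edge $e=(z,v)$ with $z\notin R$ and $v\in R$. If $e$ is live, $z$ joins $R$. Otherwise $e$ joins $D$. Let $G_D$ be $G$ without the edges of $D$, and define:

- $N$, the probability that the cascade of $S$ in $G_D$ avoids $R$;
- $w(A)$, for $A$ disjoint from $R$, the probability that this cascade equals $A$;
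- $M(A)$, the value of $N$ after restoring the edges of $D$ with tail in $A$.

Edges of $D$ have probability below 1, so $M(A)>0$ whenever $N>0$. Set
$$\Phi=N^{-3/8}\sum_{A\cap R=\emptyset}w(A)M(A)^{-1/8},$$
with $\Phi=0$ if $N=0$.

Initially $\Phi=\sqrt{1-u}\le1$. If the exploration ends with $S\cap R=\emptyset$, then $N=1$, $w=\nu_R$, and $M(A)$ is the right side of (3) for $U=A$. Otherwise it ends with $\Phi=0$. By (1) with $W_1=1$, the final expectation of $\Phi$ is the left side of (4). It remains to show that $\Phi$ is a supermartingale.

Consider a step with $N>0$ and $p=p(e)\in(0,1)$, since other steps leave $\Phi$ unchanged. Superscripts 0 and 1 denote the blocked and live outcomes. We have $N=(1-p)N^0+pN^1$. Put $y=N^1/N^0$ and $x=N/N^0=1-p+py$.

*Terms with $z\in A$.* These vanish if $e$ is live. Also $w=(1-p)w^0$ and $M=M^0$. So each is multiplied in expectation by $x^{3/8}\le1$. If $y=0$, there are no other nonzero terms, so assume $y>0$.

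*Terms with $z\notin A$.* Here $w(A)$ is unchanged, and $M=(1-p)M^0+pM^1$. The number $y$ is the probability that a cascade $B$ in $G_{D\cup\{e\}}$ misses $z$, given that it avoids $R$. The ratio $M^1/M^0$ is the same probability after some edges into $R$ are restored. Restoring them reweights $B$ by a decreasing function. Lemma 7.1 therefore gives $y\le M^1/M^0\le1$.

The variables $X=N^{\rm new}/N$ and $X'=M^{\rm new}/M$ have mean 1, and both values of $X'$ lie between the two values of $X$. By convexity, $\mathbb E[X'^{-1/2}]\le\mathbb E[X^{-1/2}]$. Hölder's inequality bounds the expected multiplier of the term by
$$\mathbb E[X^{-3/8}X'^{-1/8}]\le J:=\mathbb E[X^{-1/2}]=p\sqrt{x/y}+(1-p)\sqrt x.$$

*Combining the terms.* The function $M(A)^{-1/8}$ is increasing in $A$. By Lemma 7.1, the terms with $z\notin A$ make up at most a fraction $N^1/N=y/x$ of $\Phi$. Since $J\ge1\ge x^{3/8}$,
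$$\mathbb E[\Phi^{\rm new}]/\Phi\le(y/x)J+(1-y/x)x^{3/8}.$$
Write $s=\sqrt x$ and $t=\sqrt y$, so that $t\le s\le1$ and $p(1-t^2)=1-s^2$. Substitution gives
$$\frac yxJ=\frac yx+\Big(1-\frac yx\Big)(1-s)\,\frac{t}{1+t}\Big(1+\frac1{s+t}\Big).$$
The product of the last two factors is at most $(t+1/2)/(1+t)\le3/4$. By concavity, $x^{3/8}=s^{3/4}\le1-\frac34(1-s)$. Hence $\mathbb E[\Phi^{\rm new}]\le\Phi$. ∎

### 7.3 Proof of Lemma 7.3

**Deleting cascades.** Let $U$ be the union of $k$ independent cascades of $S$. We claim that, for any $\bar\mu>0$,
$$\Psi_{\bar\mu}(\emptyset)\le k\sigma(S)+\mathbb E[\Psi_{\bar\mu}(U)].\tag{5}$$

Explore the cascades in order, in independent realizations $\phi_1,\dots,\phi_k$. Build a realization $\phi$ by giving each node of $U$ its outgoing edge states from the first cascade that reaches it. Give all other nodes fresh states. Each node's states are unexamined when they are assigned, so $\phi$ has the IC distribution. No live edge of $\phi$ leaves $U$.

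Now run any policy on $\phi$, and apply Observation 2.2 with $\mathcal G=(\phi_1,\dots,\phi_k)$. Since $\Pr[Y\cap U\ne\emptyset]\le k\sigma(S)$, inequality (5) follows.

**The next greedy set.** Let $\mu'>\mu$. Build $S'$ in $G-U$ from the empty set, adding a node $v$ whenever its marginal under $\sigma_U$ exceeds $\mu'c(v)$. The result is $\mu'$-saturated in $G-U$, and $\mu'c(S')\le\sigma_U(S')$.

In the setting of Lemma 7.2, let $\mathcal E=\{S'\cap R\neq\emptyset\}$ and $u'=\Pr[\mathcal E]=\mathbb E[\sigma_U(S')]$. On $\mathcal E$, we have $Y^U=Y$, and $S'$ reaches $Y$ under $\omega$. The pair $(\omega,Y)$ is independent of $S'$. Submodularity and the saturation of $S$ thus give
$$\mathbb E[\mathbf 1_{\mathcal E}(1-Z)]\le\mathbb E[\sigma(S\cup S')-\sigma(S)]\le\mu\,\mathbb E[c(S')]\le\frac{\mu}{\mu'}u'.\tag{6}$$
By Cauchy–Schwarz, $(1-\mu/\mu')u'\le\mathbb E[\mathbf 1_{\mathcal E}Z]\le\sqrt{u'\,\mathbb E[Z^2]}$. Lemma 7.2(a) yields
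$$u'\le\frac{3\sigma(S)}{k(1-\mu/\mu')^2}.\tag{7}$$

**Part (a).** For $j\ge0$, set
$$\gamma_j=\gamma2^{-j-2},\qquad k_j=\lceil24/\gamma_j^2\rceil\le400\cdot4^j/\gamma^2.$$
Put $\mu^{(0)}=\mu$ and $\mu^{(j+1)}=\mu^{(j)}/(1-\gamma_j)$. All these rates are at most $\mu/(1-\gamma/2)\le\bar\mu:=(1+\gamma)\mu$.

Start with $U_0=\emptyset$ and $S^{(0)}=S$. Obtain $U_{j+1}$ by adding to $U_j$ the union of $k_j$ independent cascades of $S^{(j)}$ in $G-U_j$. Let $S^{(j+1)}$ be the greedy set of $G-U_{j+1}$ at rate $\mu^{(j+1)}$.

Write $u_j=\mathbb E[\sigma_{U_j}(S^{(j)})]$. Applying (7) in $G-U_j$ gives $u_{j+1}\le u_j/8$. Iterating (5) gives, for every $\ell\ge1$,
$$\Psi_{\bar\mu}(\emptyset)\le\sum_{j<\ell}k_ju_j+\mathbb E[\Psi_{\bar\mu}(U_\ell)]\le800\gamma^{-2}\sigma(S)+\mathbb E[\Psi_{\bar\mu}(U_\ell)].$$

If $S^{(\ell)}=\emptyset$, then $\sigma_{U_\ell}(\{v\})\le\bar\mu c(v)$ for all $v$, and this persists under further deletions. No step of a policy then has positive expected net gain, so $\Psi_{\bar\mu}(U_\ell)=0$. Otherwise $\sigma_{U_\ell}(S^{(\ell)})\ge\mu c_{\min}$. As $\Psi_{\bar\mu}\le1$, we get $\mathbb E[\Psi_{\bar\mu}(U_\ell)]\le u_\ell/(\mu c_{\min})$, which tends to 0.

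**Part (b).** Take $k=1$ and $\mu'=T\mu$. By (6) and Markov's inequality, $\Pr[\mathcal E,\ 1-Z>2/T]\le u'/2$. Lemma 7.2(b) then gives $u'\le2(2/T)^{1/8}$. Apply part (a) with $\gamma=1$ to $S'$ in $G-U$, and take expectations. ∎

### 7.4 Proof of Theorem 3.1

Run $\pi^*$ and `BRIEF` on the same realization. Suppose that $K_i\ge0$ is determined by $\mathcal H_i$, and that $\Pr[C>K_i\mid\mathcal H_i]\ge\beta$ in every executed round. Conditioning on the first round with $K_i>x$ gives $\Pr[C>x]\ge\beta\Pr[\max_iK_i>x]$. Integrating over $x$,
$$\mathbb E[\max_iK_i]\le\mathrm{OPT}/\beta.\tag{8}$$

**Rounds.** Suppose that round $i$ activates $a_i$ nodes, and put $g_i=f_i(a_i)/\theta$. By Lemma 3.5 and the stopping rule,
$$\mathbb E[g_i\mid\mathcal H_i]=\sigma(S_i)/\theta\ge(1-\theta)F(S_i)/\theta\ge(1-\theta)\kappa/\theta.\tag{9}$$
In the last round, $g_i\le1/\theta$. In every other round,
$$g_i\le(\eta_i-\eta_{i+1})/\eta_i\le\ln(\eta_i/\eta_{i+1}).$$
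Thus $\sum_ig_i\le\ln\eta+1/\theta$. By (9), the expected number of rounds is $O(\theta^{-3}(\ln\eta+1/\theta))$.

**Cost of the batches.** Put $\lambda_i=\theta/\mu_i$. Lemma 3.5 and (9) give $(1-\theta)c(S_i)\le\lambda_i\mathbb E[g_i\mid\mathcal H_i]$. Hence
$$(1-\theta)\,\mathbb E\sum_ic(S_i)\le\mathbb E\sum_i\frac{\lambda_i}{\eta_i}(\eta_i-\eta_{i+1})+\frac1\theta\mathbb E[\max_i\lambda_i].\tag{10}$$

**Comparison with the optimum.** Given $\mathcal H_i$, Observation 2.2 makes $\pi_K$ a policy on $G_i$ of cost at most $\min(C,K)$. When $C\le K$, it activates at least $\eta_i$ nodes of $V_i$, and $f_i(\eta_i)\ge\theta-\theta^2$.

The set $S_i^-$ is $\mu_i$-saturated, and $\sigma(S_i^-)<\kappa$. Lemma 7.3(a) with $\gamma=\theta$ gives
$$(\theta-\theta^2)\Pr[C\le K\mid\mathcal H_i]\le\theta^2+(1+\theta)\mu_i\,\mathbb E[\min(C,K)\mid\mathcal H_i].$$
Consequently,
$$\Pr[C\le K\mid\mathcal H_i]\le2\theta+\frac{1+\theta}{\lambda_i}\,\mathbb E[\min(C,K)\mid\mathcal H_i].\tag{11}$$
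For $K=\lambda_i/4$, the right side is at most $1/2$. By (8), $\mathbb E[\max_i\lambda_i]\le8\,\mathrm{OPT}$.

**Integrating over prices.** For $\Lambda>0$, let $\eta(\Lambda)$ be the shortfall at the first round with $\lambda_i/\eta_i>\Lambda$, or 0 if there is no such round. Then
$$\sum_i\frac{\lambda_i}{\eta_i}(\eta_i-\eta_{i+1})=\int_0^\infty\sum_{i:\,\lambda_i/\eta_i>\Lambda}(\eta_i-\eta_{i+1})\,d\Lambda\le\int_0^\infty\eta(\Lambda)\,d\Lambda.$$
At that first round, apply (11) with $K=\Lambda\eta$ and multiply by $\eta_i$:
$$(1-2\theta)\eta_i\le\eta\Pr[C>\Lambda\eta\mid\mathcal H_i]+(1+\theta)\,\mathbb E[\min(C/\Lambda,\eta)\mid\mathcal H_i].$$

Let $\chi(x)=(\min(x,\eta)-\theta)^++\eta\,\mathbf 1\{x>\eta\}$. Since $(1+\theta)\theta\le2\theta\eta_i$, the last display implies
$$(1-4\theta)\eta_i\le(1+\theta)\,\mathbb E[\chi(C/\Lambda)\mid\mathcal H_i].$$
The events that $i$ is the first such round are disjoint and are determined by $\mathcal H_i$. As $\chi\ge0$, summing over them gives
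$$(1-4\theta)\,\mathbb E[\eta(\Lambda)]\le(1+\theta)\,\mathbb E[\chi(C/\Lambda)].$$
Direct integration shows that
$$\int_0^\infty\chi(C/\Lambda)\,d\Lambda=C\int_0^\infty\frac{\chi(x)}{x^2}\,dx=C\Big(1+\ln\frac\eta\theta\Big).$$
Substituting into (10),
$$\mathbb E\sum_ic(S_i)\le\frac1{1-\theta}\left[\frac{1+\theta}{1-4\theta}\Big(1+\ln\frac\eta\theta\Big)+\frac8\theta\right]\mathrm{OPT}.$$
For $\theta=\epsilon/12$, the coefficient of $\ln\eta$ is at most $(1+\theta)/(1-5\theta)\le1+\epsilon$. The other terms, including the sampling loss of Section 3.1, total $O(\mathrm{OPT}/\epsilon)$. ∎

### 7.5 Proof of Theorem 3.2

Call round $i$ *successful* if $\eta_{i+1}\le\eta_i/L$. Given $\mathcal H_i$, this has probability $q(S_i)\ge1/2-\xi\ge2/5$. Since $L^h\ge\eta$, at most $h+1$ rounds succeed. So the expected number of rounds is at most $\frac52(h+1)$, and
$$\mathbb E\sum_ic(S_i)\le\frac52\,\mathbb E\sum_{i\text{ successful}}c(S_i)\le\frac52(h+1)\,\mathbb E[\max_ic(S_i)].\tag{12}$$

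Condition on $\mathcal H_i$, and let $U$ be the cascade of $S_i^-$ in $G_i$ under the true realization. The stopping rule did not fire at $S_i^-$. Hence $\eta_i-|U|>\eta_i/L$ with probability at least $2/5$.

If this happens and $C\le K$, then $\pi_K$ activates at least $\eta_i-|U|$ nodes of $V_i\setminus U$. It then activates a node of $Y^U$ with probability at least
$$f_i(\eta_i)-f_i(|U|)\ge\frac{\eta_i-|U|}{2\eta_i}\Big(1-\frac1{2\eta_i}\Big)^{\eta_i}\ge\frac1{4L}.$$
Observation 2.2 and Lemma 7.3(b) give
$$\frac{2/5-\Pr[C>K\mid\mathcal H_i]}{4L}\le1600(2/T)^{1/8}+2T\mu_iK.$$

Choose $T=2(64000L)^8$ and $K=K_i=1/(80LT\mu_i)$. Each term on the right equals $1/(40L)$, so $\Pr[C>K_i\mid\mathcal H_i]\ge1/5$.

By Lemma 3.5, $c(S_i)\le2/\mu_i=160LTK_i$. Inequality (8) now gives $\mathbb E[\max_ic(S_i)]=O(L^9)\,\mathrm{OPT}$. Combining this with (12) and $L\le2\eta^{1/h}$ proves the theorem. ∎

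### 7.6 Proof of Theorem 3.3

**The instance.** For an integer $h\ge0$, put
$$\tau=2(h+1),\qquad\Delta=\lceil6\alpha(h+1)^2\rceil,\qquad\ell=\tau\Delta^h.$$
Choose the largest $h$ with $5\ell^2\le\eta$; the value $h=0$ qualifies. Then $h\le\ln\eta$, and maximality gives $h+1=\Omega(\ln\eta/\ln(\alpha\ln\eta))$.

Take $\tau$ complete $\Delta$-ary trees of depth $h$, with roots at depth 0. They have $\ell$ leaves and fewer than $2\ell$ vertices. For each tree vertex $x$, create a node $s_x$ of cost $1/\Delta$ and a node $t_x$ of cost 1. Add these edges:

- $t_x\to s_x$, with probability 1;
- $t_x\to t_{x'}$, with probability 1, for each child $x'$ of $x$;
- $s_x\to t_{x'}$, with probability $1-1/\Delta$, for each child $x'$ of $x$.

Finally, add $\eta$ pendant nodes of cost 1. Each has a single incoming edge, of probability 1, from some $s_x$ with $x$ a leaf. Every leaf receives at least $5\ell$ pendants. Thus $n<\eta+4\ell\le2\eta$.

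Call the roots *open*, and call a child $x'$ of an open vertex $x$ open if $s_x\to t_{x'}$ is blocked. In one tree, each level has one open vertex in expectation. The number of open leaves has second moment $1+h(1-1/\Delta)\le h+1$, so it is positive with probability at least $1/(h+1)$. Hence some tree has an open leaf with probability at least $1-e^{-2}>5/6$.

**The optimum.** Seed $s_x$ for the open vertices $x$, level by level. Each level reveals the open vertices of the next, and in the end all pendants are active. So $\mathrm{OPT}\le\tau(h+1)/\Delta\le1/(3\alpha)$. Any policy of ratio at most $\alpha$ therefore has expected cost at most $1/3$.

**Few rounds do not suffice.** Call a seed $s_x$ of round $i$ *lucky* if $x$ is open, $x$ has depth at least $i$, and $s_a$ is inactive before the round, where $a$ is the ancestor of $x$ at depth $i-1$. This requires a specified unobserved edge out of $s_a$ to be blocked. Given the history, a seed $s_x$ is thus lucky with probability at most $1/\Delta$, which is its cost. So the probability of ever choosing a lucky seed or a seed of cost 1 is at most $1/3$.

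With probability at least $1/2$, neither is chosen and an open leaf exists. In that case, $t_x$ is never active for an open $x$, so $s_x$ becomes active only by being seeded. By induction on $i$, round $i$ seeds no $s_x$ with $x$ open and of depth at least $i$, since such a seed would be lucky.

The pendants of an open leaf therefore stay inactive through round $h$. Until then, fewer than $\eta+4\ell-5\ell<\eta$ nodes are active. Hence the expected number of rounds is at least $(h+1)/2$. ∎
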